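# Robust isolated calmness at every nonzero right-hand side: how many constraints can nuclear norm minimization have?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cui and Sun characterize the robust isolated calmness of the Karush-Kuhn-Tucker (KKT) solution mapping of a nuclear norm regularized problem with fixed data. We ask how many constraints allow their conditions to hold at every nonzero right-hand side. The setting is the minimization of the nuclear norm of a real $m\times n$ matrix, $2\le m\le n$, under $e$ independent linear equations, with no other term in the objective. We construct such constraints with $e\ge m+n-2\sqrt{m+n}$, while none exist with $e\ge m+n$. When $m=n$ is a power of two, the square root loss is unavoidable: if $e>2n-\sqrt n$, then every system of constraints has a nonzero right-hand side with more than one KKT point. A loss of $\varepsilon\sqrt N$ is also unavoidable for all but $13\varepsilon^2N$ of the square sizes $N\le n<2N$. If $n\ge 3m(m-1)/2$, the largest possible number of constraints is exactly $n$, and it exceeds $n$ if $n<\lfloor m^2/4\rfloor$. The upper bounds come from Stiefel-Whitney classes attached to the leading singular vectors of the dual certificates.

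**Keywords.** robust isolated calmness, nuclear norm, strict Robinson constraint qualification, solution uniqueness, Stiefel-Whitney class

**AMS subject classifications:** 90C25, 90C31, 15A60, 55R40

## 1 Introduction

Let $G$ be a set-valued mapping between Euclidean spaces and let $\bar z\in G(0)$. One calls $G$ robustly isolated calm at the origin for $\bar z$ if there are $\kappa>0$ and a neighborhood $\mathcal Z$ of $\bar z$ such that, for all sufficiently small $\delta$,

$$\emptyset\ne G(\delta)\cap\mathcal Z\subseteq\{z\mid \|z-\bar z\|\le\kappa\|\delta\|\};$$

see [5]. We study this property for the problem

$$\min_X\ \{\|X\|_*\mid \mathcal AX=b\}, \tag{1}$$

where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^e$ is linear and surjective, $2\le m\le n$ and $e\ge1$. The dual of (1) is

$$\max_y\ \{\langle b,y\rangle\mid \|\mathcal A^*y\|_2\le1\}, \tag{2}$$

where $\|\cdot\|_2$ is the spectral norm. The KKT solution mapping is

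$$S^b_{\rm KKT}(\delta_1,\delta_2):=\{(X,y)\mid \mathcal A^*y+\delta_1\in\partial\|X\|_*,\ \mathcal AX+\delta_2=b\}.$$

Building on the work of Ding, Sun and Zhang [5], Cui and Sun [4] prove that $S^b_{\rm KKT}$ is robustly isolated calm at the origin for a KKT point exactly when both (1) and (2) satisfy the strict Robinson constraint qualification (SRCQ) there. Their theory covers unique KKT points, and they leave the non-unique case open.

In applications, $\mathcal A$ is chosen before $b$ is observed. It is therefore natural to ask whether a good choice of $\mathcal A$ makes the conditions of [4] hold whatever $b$ turns out to be. The value $b=0$ has to be excluded, because every feasible point of (2) is then optimal. We say that $\mathcal A$ is *everywhere stable* if, for every $b\ne0$, the mapping $S^b_{\rm KKT}$ is robustly isolated calm at the origin for a KKT point. We say that $\mathcal A$ has the *uniqueness property* if, for every $b\neq0$, there is exactly one KKT point. The first property implies the second. Let $e_s(m,n)\le e_u(m,n)$ be the largest values of $e$ for which an operator with the respective property exists. For the vector $\ell_1$ norm, the uniqueness property already fails whenever $e\ge2$, since the dual feasible set is a polytope.

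The theory for fixed data has advanced considerably since [4]. Nghia and Pham [15] treat more general regularizers, and Nghia, Pham, Vo and Vu [16] characterize the isolated calmness of the primal solution with respect to $b$. Hoheisel and Paquette [10] study primal uniqueness. Fadili, Nghia and Phan [6] find the least number of constraints that makes one prescribed matrix a strong minimizer. Genericity theorems, such as those of Alizadeh, Haeberly and Overton [2] for semidefinite programming, give stability outside a null set of data. None of these results decides whether the set of exceptional right-hand sides can be empty.

The closest bounds that we know concern the size of linear matrix inequalities (LMIs). Kummer [13] bounds this size from below for the Euclidean ball. Li and Shu [14] show that it exceeds the dimension of the set of extreme points of the polar body. Under the uniqueness property, the feasible set of (2) is strictly convex and has an LMI of size $m+n$, so their theorem yields $e_u\le m+n$. In the other direction, observing one row of $X$ gives $e_s\ge n$. For square matrices these bounds are a factor of two apart.

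We shall prove that, for all $2\le m\le n$,

$$m+n-2\sqrt{m+n}\ \le\ e_s(m,n)\ \le\ e_u(m,n)\ \le\ m+n-1 .$$

The square root cannot be removed from the lower bound. If $n$ is a power of two, then

$$2n-2\sqrt{2n}\ \le\ e_s(n,n)\ \le\ e_u(n,n)\ \le\ 2n-\sqrt n .$$

The loss has the order $\sqrt n$ for most other square sizes too, in the sense of Theorem 6.4, although we do not prove this for every $n$. For wide matrices we obtain the exact answer $e_s=e_u=n$ when $n\ge3m(m-1)/2$, and the quadratic order of this threshold is optimal.

The construction places a $p\times q$ block, with $pq\ge e$, in a corner of the matrix and surrounds it by a small generic border. The leading singular vectors then stay near a set of dimension $p+q-2$, on which degeneracy can be avoided. The upper bounds use classical topological tools. Odd maps as a source of relations among characteristic classes go back to Hopf [11] and appear in the immersion theory of Haefliger and Hirsch [8]. Eigenspace bundles over linear families of matrices are used by Friedland, Robbin and Sylvester [7] and by Agrachev and Lerario [1]. Our contribution on this side is to combine the two halves of the uniqueness property. Dual uniqueness gives relations where the largest singular value is simple, and primal uniqueness carries them to every multiplicity.

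Section 2 collects the known results that we need. Section 3 turns the two properties of $\mathcal A$ into conditions on the range of $\mathcal A^*$. The construction is given in Section 4, and the obstruction is developed in Section 5. The main theorems are stated and proved in Section 6.

We use the following notation.

- $\mathbb S^j$ is the space of real symmetric $j\times j$ matrices, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $L:=\mathcal A^*\mathbb R^e$.

- For a nonzero $S\in\mathbb R^{m\times n}$, let $E(S):=\{v\in\mathbb R^n\mid \|Sv\|=\|S\|_2\|v\|\}$. The dimension of this subspace is the *multiplicity* of $S$. A *leading pair* of $S$ is a pair $(u,v)$ of unit vectors with $u^TSv=\|S\|_2$.

- $\mathcal M_j$ is the set of matrices of spectral norm one and multiplicity $j$, where $1\le j\le m$. For $S\in\mathcal M_j$, we choose $V\in\mathbb R^{n\times j}$ whose columns are an orthonormal basis of $E(S)$, put $U:=SV$, and define
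$$R_S(D):=\tfrac12(U^TDV+V^TD^TU)\in\mathbb S^j,\qquad D\in\mathbb R^{m\times n}.$$

- For unit vectors $u\in\mathbb R^m$ and $v\in\mathbb R^n$, let $T_{u,v}:=\{xv^T+uz^T\mid x\in\mathbb R^m,\ z\in\mathbb R^n\}$. This space has dimension $m+n-1$, and its orthogonal complement is $\{D\mid Dv=0,\ D^Tu=0\}$.

- For positive integers $n$ and $Q$, $[n]_Q$ is the member of $\{1,\dots,Q\}$ congruent to $n$ modulo $Q$.

## 2 Preliminaries

Write $\theta:=\|\cdot\|_*$. Since $\mathcal A$ is surjective and $\theta$ is finite and coercive, KKT points exist for every $b$. They form a convex set, namely the product of the solution sets of (1) and (2).

Watson's formula for $\partial\theta$ [18] has two consequences for $X\ne0$. First,

$$S\in\partial\theta(X)\iff \|S\|_2=1\ \text{ and }\ X=UZV^T\text{ for some }Z\succeq0, \tag{3}$$

where $U$ and $V$ are associated with $S$ as above. Second, if $(u,v)$ is a leading pair of $X$, then $Sv=u$ and $S^Tu=v$ for all $S\in\partial\theta(X)$.

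For $S\in\partial\theta(X)$, the critical cones of $\theta$ and of its conjugate are

$$\mathcal C_\theta(X,S)=\{H\mid\theta'(X;H)=\langle S,H\rangle\},\qquad \mathcal C_{\theta^*}(S,X)=\{H\in\mathcal T_{\mathbb B}(S)\mid\langle X,H\rangle=0\},$$

where $\mathcal T_{\mathbb B}(S)$ is the tangent cone of the spectral norm unit ball $\mathbb B$ at $S$. The next statement is the equivalence of (i) and (iv) in [4, Theorem 5.3], specialized to (1) and with the sign of $y$ reversed.

**Proposition 2.1.** *Let $(X,y)$ be a KKT point of (1) and let $S=\mathcal A^*y$. Then $S^b_{\rm KKT}$ is robustly isolated calm at the origin for $(X,y)$ if and only if the primal and dual SRCQs*

$$\mathcal A\,\mathcal C_\theta(X,S)=\mathbb R^e,\qquad L+\mathcal C_{\theta^*}(S,X)=\mathbb R^{m\times n} \tag{4}$$

*both hold.*

We also need the singular value version of a standard fact from eigenvalue optimization (cf. [17]).

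**Proposition 2.2.** *Each $\mathcal M_j$ is a smooth submanifold of $\mathbb R^{m\times n}$, and its tangent space at $S$ is $\ker R_S$.*

*Proof.* The positive semidefinite $n\times n$ matrices of corank $j$ form a submanifold of $\mathbb S^n$. At a matrix whose kernel is the range of $V$, its tangent space is $\{Y\mid V^TYV=0\}$. The set $\mathcal M_j$ is the preimage of this submanifold under $\Psi(S):=I-S^TS$. We have $V^T(\Psi'(S)D)V=-2R_S(D)$, and $R_S$ is onto because $R_S(UZV^T)=Z$ for $Z\in\mathbb S^j$. Hence $\Psi$ is transversal to the submanifold, and both claims follow. □

All cohomology below is singular cohomology with coefficients in the two-element field $\mathbb F_2$. We write $w=\sum_l w_l$ for the total Stiefel-Whitney class of a real vector bundle. It is multiplicative under direct sums, and $w_1$ is additive under tensor products of line bundles. Recall that $H^*(\mathbb{RP}^{e-1})=\mathbb F_2[z]/(z^e)$, where $z$ is $w_1$ of the tautological line bundle. We use four further standard facts; see [12] for the first two.

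**(F1)** If $\mathcal E$ has rank $r$ and $\zeta$ is a line bundle, then $w_r(\mathcal E\otimes\zeta)=\sum_{l=0}^r w_l(\mathcal E)w_1(\zeta)^{r-l}$. This class vanishes if $\mathcal E\otimes\zeta$ has a nowhere zero section.

**(F2)** The cohomology of the projective bundle of a rank $j$ bundle is a free module over the cohomology of the base. A basis is $1,\beta,\dots,\beta^{j-1}$, where $\beta$ is $w_1$ of the tautological line bundle.

**(F3)** A class that vanishes on every compact subset is zero. Indeed, over a field a class is determined by its values on cycles, and cycles have compact support.

**(F4)** If a manifold is the union of finitely many embedded submanifolds $P_j$, and $z$ is a class such that $z^{h_j}$ vanishes on $P_j$, then $z^{\sum_j h_j}=0$. To see this, replace each $P_j$ by an open tubular neighborhood and use the relative cup product.

## 3 Constraint qualifications at all right-hand sides

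Consider the following conditions on the subspace $L$.

**(T)** $R_S(L)=\mathbb S^j$ for all $j$ and all $S\in L\cap\mathcal M_j$.

**(N)** If $(u,v)$ is a leading pair of a nonzero matrix in $L$, then the only $D\in L$ with $Dv=0$ and $D^Tu=0$ is $D=0$.

**(I)** Distinct matrices in $L$ of spectral norm one have no common leading pair.

By Proposition 2.2, (T) says that $L$ is transversal to every $\mathcal M_j$. Condition (N) is a nondegeneracy condition, and the injectivity condition (I) says that the spectral norm is strictly convex on $L$.

**Proposition 3.1.** *Each of the following statements implies the next one.*

*(i) $L$ satisfies (T) and (N).*

*(ii) $\mathcal A$ is everywhere stable.*

*(iii) $\mathcal A$ has the uniqueness property.*

*(iv) $L$ satisfies (T) and (I).*

*Proof.* Assume (i). Let $(X,y)$ be a KKT point for some $b\neq0$ and put $S=\mathcal A^*y$. Then $X\ne0$. A leading pair $(u,v)$ of $X$ is also a leading pair of $S$. For $H\in T_{u,v}$, the value $\langle S',H\rangle$ is the same for all $S'\in\partial\theta(X)$, so $T_{u,v}\subseteq\mathcal C_\theta(X,S)$. By (N) we have $L\cap T_{u,v}^\perp=\{0\}$. As $\mathcal A^*$ is injective, this means $\mathcal AT_{u,v}=\mathbb R^e$, which gives the first equality in (4).

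Next, $\ker R_S\subseteq\mathcal T_{\mathbb B}(S)$ by Proposition 2.2, and $\langle X,H\rangle=\langle Z,R_S(H)\rangle$ with $Z$ as in (3). Hence $\ker R_S\subseteq\mathcal C_{\theta^*}(S,X)$. Condition (T) now gives the second equality in (4), and (ii) follows from Proposition 2.1.

Under (ii), the convex set of KKT points has an isolated point and is therefore a singleton. This is (iii).

Assume (iii). Suppose that (T) fails at $S=\mathcal A^*y\in\mathcal M_j$, and take a nonzero $Z\in\mathbb S^j$ orthogonal to $R_S(L)$. Then $\mathcal A(UZV^T)=0$. By (3), $(U(I+\tau Z)V^T,y)$ is a KKT point for $b=\mathcal A(UV^T)$ whenever $|\tau|$ is small. Since $\langle y,b\rangle=j$, we have $b\ne0$, contradicting (iii).

Finally, let $\mathcal A^*y$ and $\mathcal A^*y'$ have spectral norm one and a common leading pair $(u,v)$. Then $(uv^T,y)$ and $(uv^T,y')$ are KKT points for $b=\mathcal A(uv^T)$, and $\langle y,b\rangle=1$. Thus $y=y'$, which proves (I). □

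For the existence of everywhere stable operators, only (N) needs to be arranged.

**Proposition 3.2.** *If some $e$-dimensional subspace of $\mathbb R^{m\times n}$ satisfies (N), then almost every operator in some nonempty open set of operators $\mathbb R^{m\times n}\to\mathbb R^e$ is everywhere stable.*

*Proof.* A violation of (N) consists of unit vectors $y,z,u,v$ with

$$u^T(\mathcal A^*y)v=\|\mathcal A^*y\|_2,\qquad(\mathcal A^*z)v=0,\qquad(\mathcal A^*z)^Tu=0.$$

These equations pass to limits. By compactness of the spheres, the surjective operators satisfying (N) form an open set, which is nonempty by assumption.

The mapping $(\mathcal A,y)\mapsto\mathcal A^*y$ is a submersion where $y\ne0$. By the parametric transversality theorem, for almost every $\mathcal A$ the mapping $y\mapsto\mathcal A^*y$ is transversal to $\mathcal M_1,\dots,\mathcal M_m$. This is (T), so Proposition 3.1 applies. □

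## 4 A construction of everywhere stable operators

Condition (N) asks that $L\cap T_{u,v}^\perp=\{0\}$, but only at leading pairs. We exploit this by confining the leading pairs to a neighborhood of a low-dimensional set.

**Proposition 4.1.** *Let $e,p,q$ be positive integers with*

$$p\le m,\qquad q\le n,\qquad e\le pq,\qquad e+p+q\le m+n+1. \tag{5}$$

*Then some $e$-dimensional subspace of $\mathbb R^{m\times n}$ satisfies (N). Consequently, $e_s(m,n)\ge e$.*

*Proof.* Let $\mathbb J$ be the vector space of triples of linear mappings

$$J_0:\mathbb R^e\to\mathbb R^{p\times q},\qquad J_1:\mathbb R^e\to\mathbb R^{p\times(n-q)},\qquad J_2:\mathbb R^e\to\mathbb R^{(m-p)\times q}.$$

For fixed unit vectors $u\in\mathbb R^p$, $v\in\mathbb R^q$ and $z\in\mathbb R^e$, the equations

$$J_0(z)v=0,\qquad J_0(z)^Tu=0,\qquad J_1(z)^Tu=0,\qquad J_2(z)v=0 \tag{6}$$

define a subspace of $\mathbb J$ of codimension $(p+q-1)+(n-q)+(m-p)=m+n-1$. These subspaces form a smooth vector bundle over the product of the three unit spheres. By (5), its total space has dimension

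$$\dim\mathbb J-(m+n-1)+(p+q+e-3)<\dim\mathbb J,$$

so its image in $\mathbb J$ is a null set. Moreover, almost every $J_0$ is injective, since $e\le pq$. We may thus fix a triple for which $J_0$ is injective and (6) has no solution in unit vectors. For $\varepsilon>0$, define the injective linear mapping

$$S_\varepsilon(z):=\begin{pmatrix}J_0(z)&\varepsilon J_1(z)\\ \varepsilon J_2(z)&0\end{pmatrix},\qquad z\in\mathbb R^e.$$

We claim that its range satisfies (N) for all small $\varepsilon$.

Otherwise there are $\varepsilon_i\downarrow0$, unit vectors $y_i,z_i\in\mathbb R^e$ and leading pairs $\big((u_i,u_i'),(v_i,v_i')\big)$ of $S_{\varepsilon_i}(y_i)$, partitioned according to the blocks, such that

$$\begin{aligned}J_0(z_i)v_i+\varepsilon_iJ_1(z_i)v_i'&=0,&\qquad J_2(z_i)v_i&=0,\\ J_0(z_i)^Tu_i+\varepsilon_iJ_2(z_i)^Tu_i'&=0,& J_1(z_i)^Tu_i&=0.\end{aligned} \tag{7}$$

Here the two equations on the right have been divided by $\varepsilon_i$. The numbers $\sigma_i:=\|S_{\varepsilon_i}(y_i)\|_2\ge\|J_0(y_i)\|_2$ are bounded away from zero. The singular vector equations give

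$$\sigma_iu_i'=\varepsilon_iJ_2(y_i)v_i,\qquad\sigma_iv_i'=\varepsilon_iJ_1(y_i)^Tu_i,$$

so $u_i'\to0$ and $v_i'\to0$. Along a subsequence, $(u_i,v_i,z_i)$ therefore converges to a triple of unit vectors. By (7) this triple solves (6), a contradiction. The last assertion follows from Proposition 3.2. □

## 5 Topological analysis of the leading singular vectors

Throughout this section, $L$ is a subspace of dimension $e\ge1$ satisfying (T) and (I), and

$$k:=m+n-e.$$

Let $P\cong\mathbb{RP}^{e-1}$ be the space of lines $[S]$ in $L$, and let $P_j$ consist of the lines of multiplicity $j$. By (T), $L\cap\mathcal M_j$ is a submanifold of $L$. It is nowhere tangent to the radial direction, because $R_S(S)=I$. Hence $P_j$ is an embedded submanifold of $P$. If $d$ denotes the largest multiplicity occurring in $L$, then (T) also gives

$$d(d+1)/2\le e. \tag{8}$$

The spaces $E(S)$ form a rank $j$ vector bundle over $P_j$. Its projective bundle is

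$$Y_j:=\{([S],\ell)\mid[S]\in P_j,\ \ell\text{ is a line in }E(S)\},$$

and $Y_1=P_1$. Over $Y_j$ there are line bundles $\gamma$, $\mathcal V$ and $\mathcal U$ with fibers $\mathbb RS$, $\ell$ and $S\ell$, respectively. The rule $S\otimes v\mapsto Sv$ is an isomorphism $\gamma\otimes\mathcal V\cong\mathcal U$. Define ring homomorphisms

$$\rho_j:\mathbb F_2[\alpha,\beta]\to H^*(Y_j),\qquad\rho_j(\alpha)=w_1(\mathcal U),\quad\rho_j(\beta)=w_1(\mathcal V).$$

With $\xi:=\alpha+\beta$, we have $\rho_j(\xi)=w_1(\gamma)$. This is the pullback of the generator $z$ of $H^*(P)$. Finally, put

$$\mathcal I:=\ker\rho_1.$$

We first show that relations valid at multiplicity one hold at every multiplicity. This step uses (T).

**Proposition 5.1.** *The set $P_1$ is nonempty, and $\mathcal I\subseteq\ker\rho_j$ for every $j$.*

*Proof.* Let $W\subseteq Y_j$ be nonempty and compact. Let $\widetilde W$ be the compact set of pairs $(S,v)$ with $S\in L\cap\mathcal M_j$, $\|v\|=1$ and $([S],\mathbb Rv)\in W$. For such a pair, let $D(S,v)$ be the element $D\in L$ of least Frobenius norm with

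$$\langle Sx,Dx\rangle=\langle v,x\rangle^2\qquad\forall\,x\in E(S). \tag{9}$$

This system prescribes $R_S(D)$, and $R_S$ maps $L$ onto $\mathbb S^j$ by (T). Thus $D(S,v)$ exists and is continuous in $(S,v)$. It is odd in $S$ and even in $v$.

We claim that, for small $\varepsilon>0$ and all $(S,v)\in\widetilde W$, no unit vector in $E(S+\varepsilon D(S,v))$ is orthogonal to $v$. Otherwise take counterexamples $(S_i,v_i)$, with unit vectors $x_i\perp v_i$ and $\varepsilon_i\downarrow0$, and put $D_i=D(S_i,v_i)$. Then

$$1+2\varepsilon_i\le\|(S_i+\varepsilon_iD_i)v_i\|^2\le\|(S_i+\varepsilon_iD_i)x_i\|^2=\|S_ix_i\|^2+2\varepsilon_i\langle S_ix_i,D_ix_i\rangle+O(\varepsilon_i^2).$$

Pass to a subsequence with $(S_i,v_i,x_i)\to(S,v,x)$. The inequality gives $\|Sx\|=1$, so $x\in E(S)$. Since $\|S_ix_i\|\le1$, it also gives $\langle Sx,D(S,v)x\rangle\ge1$. As $x\perp v$, this contradicts (9).

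By the claim, $E(S+\varepsilon D(S,v))$ is a line that is not orthogonal to $v$. Hence

$$g:W\to P_1,\qquad g([S],\mathbb Rv):=[S+\varepsilon D(S,v)],$$

is well defined and continuous. In particular, $P_1\neq\emptyset$. The odd assignment $S\mapsto S+\varepsilon D(S,v)$ gives $\gamma\cong g^*\gamma$ over $W$, and orthogonal projection gives $\mathcal V\cong g^*\mathcal V$. Since $\xi$ and $\beta$ generate $\mathbb F_2[\alpha,\beta]$, we get $\rho_j(f)|_W=g^*\rho_1(f)$ for every polynomial $f$. The assertion follows from (F3). □

Next we use (I) to produce relations. Define homogeneous polynomials (forms) $f_l$ of degree $l$ by the formal expansion over $\mathbb F_2$

$$F_{m,n}(\alpha,\beta):=\frac{(1+\alpha)^n(1+\beta)^m}{1+\alpha+\beta}=\sum_{l\ge0}f_l(\alpha,\beta).$$

**Proposition 5.2.** *We have $k\ge1$, $\alpha^m\in\mathcal I$, and $f_l\in\mathcal I$ for all $l\ge k$.*

*Proof.* The bundle $\mathcal U$ is pulled back from $\mathbb{RP}^{m-1}$, so $\alpha^m\in\mathcal I$.

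Let $T$ be the bundle over $P_1$ whose fiber at $[S]$ is $T_{u,v}$, where $(u,v)$ is a leading pair of $S$. It is the sum of the subbundles $\mathcal U\otimes\mathbb R^n$ and $\mathbb R^m\otimes\mathcal V$, whose intersection is $\mathcal U\otimes\mathcal V$. Therefore $w_l(T)=\rho_1(f_l)$ for all $l$.

Let $W\subseteq P_1$ be nonempty and compact. Consider matrices $S,D\in L$ with $[S]\in W$ and $\|S\|_2=\|D\|=1$, together with a leading pair $(u,v)$ of $S$. By compactness, there is one $\varepsilon>0$ such that, for all these data, the matrices $S\pm\varepsilon D$ have multiplicity one and their leading left and right singular lines are spanned by

$$u+\varphi_\pm\quad\text{and}\quad v+\psi_\pm,\qquad\text{where }\varphi_\pm\perp u,\ \ \psi_\pm\perp v.$$

The vectors $\varphi_\pm$ and $\psi_\pm$ are uniquely determined and continuous in the data. Put

$$\Phi:=(u^TDv)\,uv^T+(\varphi_+-\varphi_-)v^T+u(\psi_+-\psi_-)^T\in T_{u,v}.$$

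Replacing $(S,u,v)$ by $(S,-u,-v)$ replaces $(\varphi_\pm,\psi_\pm)$ by $(-\varphi_\pm,-\psi_\pm)$. Replacing it by $(-S,-u,v)$ replaces $(\varphi_\pm,\psi_\pm)$ by $(-\varphi_\mp,\psi_\mp)$. Neither change affects $\Phi$, so $\Phi$ depends only on $[S]$ and $D$. It is odd in $D$. Thus $\Phi$ is a section of $T\otimes\zeta$ over $W\times P$, where $\zeta$ is the tautological line bundle of the second factor.

This section has no zero. Indeed, the three terms of $\Phi$ are mutually orthogonal. If $\Phi=0$, then $u^TDv=0$, and $S+\varepsilon D$ and $S-\varepsilon D$ have the same leading singular lines. After normalizing both matrices and possibly changing the sign of one, (I) applies and gives $S+\varepsilon D=\lambda(S-\varepsilon D)$ for some $\lambda\in\mathbb R$. Multiplying by $u^T$ and $v$ yields $\lambda=1$. Hence $D=0$, which is impossible.

By (F1),

$$\sum_{l=0}^{m+n-1}w_l(T)|_W\;z^{m+n-1-l}=0\quad\text{in}\quad H^*(W\times P)=H^*(W)[z]/(z^e).$$

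The coefficients of $1,z,\dots,z^{e-1}$ must vanish, and so do the classes above the rank of $T$. Hence $w_l(T)|_W=0$ for all $l\ge\max\{k,0\}$. Since $w_0=1$, we have $k\ge1$. Fact (F3) completes the proof. □

The following proposition converts relations into bounds on $e$.

**Proposition 5.3.** *Let $h_1,\dots,h_d$ be positive integers. Suppose that for each $j$ at least one of the following holds:*

*(i) $\xi^{h_j}\beta^{j-1}\in\mathcal I$;*

*(ii) $h_j<j$, and $\mathcal I$ contains a nonzero form of degree at most $h_j$.*

*Then $e\le h_1+\dots+h_d$.*

*Proof.* In either case, $\mathcal I$ contains a form $\sum_i c_i\xi^{l-i}\beta^i$ in which only exponents $i\le j-1$ occur, and in which $c_i=1$ for some $i$ with $l-i\le h_j$. By Proposition 5.1 this form vanishes on $Y_j$. By (F2), $z^{l-i}$ vanishes on $P_j$, and hence so does $z^{h_j}$. Now (F4) gives $z^{h_1+\dots+h_d}=0$ on $P$, whereas $z^{e-1}\ne0$. □

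For general $m$ and $n$ we need two algebraic consequences of Proposition 5.2.

**Proposition 5.4.** *(i) The ideal $\mathcal I$ contains a nonzero form of degree at most $2k$.*

*(ii) If $Q$ is a power of two and $k<\min\{[m]_Q,[n]_Q\}$, then $\xi^{3Q}\in\mathcal I$.*

*Proof.* From $1+\alpha+\beta=(1+\alpha)(1+\beta)-\alpha\beta$ we obtain

$$F_{m,n}(\alpha,\beta)=\sum_{i\ge0}\alpha^i(1+\alpha)^{n-1-i}\,\beta^i(1+\beta)^{m-1-i}. \tag{10}$$

Consider the matrix of the coefficients of $\alpha^r\beta^s$ in $F_{m,n}$ for $0\le r,s\le k$. By (10), it is the product of a lower and an upper triangular matrix, both with unit diagonal. Its row $r=k$ is therefore nonzero. So $f_{k+s}\ne0$ for some $0\le s\le k$, which proves (i).

For (ii), put $\mu=[m]_Q-1$, $\nu=[n]_Q-1$, $M=\lceil m/Q\rceil$ and $N=\lceil n/Q\rceil$. Then $k\le\mu,\nu<Q$. Write $A=\alpha^Q$ and $B=\beta^Q$, so that $A+B=\xi^Q$. We have

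$$(1+\alpha)^{Q-1-\nu}(1+\beta)^{Q-1-\mu}F_{m,n}(\alpha,\beta)=(1+\xi)^{Q-1}F_{M,N}(A,B).$$

On the left, each homogeneous component of degree at least $2Q-1$ is a polynomial combination of forms $f_l$ with $l\ge\mu+\nu+1$. It therefore lies in $\mathcal I$. Let $g_i$ be the part of $F_{M,N}(A,B)$ of degree $i$ in $(A,B)$. Reading off the degrees $2Q-1$, $2Q$ and $3Q$ on the right, we get

$$\xi^{Q-1}g_1,\ \ g_2,\ \ g_3\in\mathcal I.$$

If $M$ or $N$ is even, then $g_1=(N-1)A+(M-1)B$ is one of $A$, $B$ and $A+B$. If both are odd, then (10) gives

$$g_2=AB+c_1A^2+c_2B^2,\qquad g_3=AB(A+B)$$

with $c_1,c_2\in\mathbb F_2$. When $c_1=c_2=1$, we have $\xi^{3Q}=(A+B)g_2+g_3$ and are done. Otherwise $g_2$ is one of $AB$, $A(A+B)$ and $B(A+B)$. In all remaining cases, therefore,

$$\xi^i\alpha^r\beta^s\in\mathcal I\quad\text{for some }i,r,s\ge0\text{ with }i+r+s\le2Q. \tag{11}$$

We may assume $r+s\ge1$, since otherwise the proof is finished.

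As $F_{m,n}(\alpha,0)=(1+\alpha)^\nu(1+A)^{N-1}$, the form $f_\nu\in\mathcal I$ contains the monomial $\alpha^\nu$. Likewise, $f_\mu\in\mathcal I$ contains $\beta^\mu$. Let $t=\max\{\mu,\nu\}$. Among $\alpha^{t-\nu}f_\nu$, $\beta^{t-\mu}f_\mu$ and their sum, one form $g\in\mathcal I$ contains both $\alpha^t$ and $\beta^t$. This form is coprime to $\alpha^r\beta^s$.

Two coprime binary forms of positive degrees $d_1$ and $d_2$ generate all forms of degree $d_1+d_2-1$, because their Sylvester matrix is invertible. Hence $\xi^{r+s+t-1}$ lies in the ideal generated by $\alpha^r\beta^s$ and $g$. Multiplying by $\xi^i$ and using (11), we obtain $\xi^{i+r+s+t-1}\in\mathcal I$. The exponent is less than $3Q$. □

## 6 The largest number of constraints

By Proposition 3.1, the results of Section 5 apply to every operator with the uniqueness property. In the proofs of the upper bounds we take such an operator with $e=e_u(m,n)$ and keep the notation $k$, $d$ and $\mathcal I$.

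**Theorem 6.1.** *For all $2\le m\le n$,*

$$\max\Big\{n,\ m+n+3-\big\lceil2\sqrt{m+n+2}\,\big\rceil\Big\}\le e_s(m,n)\le e_u(m,n)\le m+n-1.$$

*In particular, $e_s(m,n)\ge m+n-2\sqrt{m+n}$.*

*Proof.* The upper bound is the inequality $k\ge1$ of Proposition 5.2.

The matrices supported on the first row satisfy (N), because the left vector of each leading pair is the first coordinate vector up to sign. Proposition 3.2 gives $e_s(m,n)\ge n$.

Now put $k_0=\lceil2\sqrt{m+n+2}\,\rceil-3\ge2$ and $e_0=m+n-k_0$. If $k_0\ge m$, then $e_0\le n$ and nothing more is needed. Otherwise let $p=\lfloor(k_0+1)/2\rfloor$ and $q=\lceil(k_0+1)/2\rceil$. The inequality $(k_0+3)^2\ge4(m+n+2)$ is equivalent to $(k_0+1)^2\ge4e_0$. Hence $pq=\lfloor(k_0+1)^2/4\rfloor\ge e_0$, and $(e_0,p,q)$ satisfies (5). Proposition 4.1 gives $e_s(m,n)\ge e_0$.

The last assertion follows from $e_0\ge m+n+2-2\sqrt{m+n+2}\ge m+n-2\sqrt{m+n}$. □

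For sufficiently wide matrices, observing a single row cannot be improved upon.

**Theorem 6.2.** *Let $2\le m\le n$.*

*(i) If $n\ge3m(m-1)/2$, then $e_s(m,n)=e_u(m,n)=n$.*

*(ii) If $n<\lfloor m^2/4\rfloor$, then $e_s(m,n)>n$.*

*Proof.* For (i), suppose that $e>n$, that is, $k\le m-1$. By Proposition 5.2, $\mathcal I$ contains $\alpha^m$ and $f_{m-1}$. These forms are coprime because $f_{m-1}(0,\beta)=\beta^{m-1}$. So $\mathcal I$ contains every form of degree $2m-2$. Proposition 5.3 applies with $h_j=2m-1-j$. Since $d\le m$, it yields

$$e\le\sum_{j=1}^m(2m-1-j)=\frac{3m(m-1)}2\le n,$$

a contradiction. Together with Theorem 6.1, this proves (i).

For (ii), apply Proposition 4.1 with $p=\lfloor m/2\rfloor$, $q=\lceil m/2\rceil$ and $n+1$ constraints. □

We now show that the loss in our construction has the right order for square matrices whose size is a power of two.

**Theorem 6.3.** *If $n\ge2$ is a power of two, then*

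$$2n-2\sqrt{2n}\le e_s(n,n)\le e_u(n,n)\le2n-\sqrt n.$$

*Thus, for every surjective $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^e$ with $e>2n-\sqrt n$, there is $b\ne0$ for which (1) has more than one KKT point. At each of these points, at least one of the SRCQs (4) fails.*

*Proof.* In view of Theorem 6.1, we must show that $k\ge\sqrt n$. We may assume $k<n$. Since

$$F_{n,n}=\frac{(1+\alpha^n)(1+\beta^n)}{1+\xi},$$

we have $\xi^k=f_k\in\mathcal I$. Proposition 5.3 with $h_j=k$ and inequality (8) give

$$d(d+1)/2\le e\le kd.$$

Hence $d\le2k-1$, and then $2n-k=e\le k(2k-1)$. This is $k\ge\sqrt n$. The last statement follows from Proposition 2.1, since a convex set with more than one point has no isolated point. □

The final theorem gives an upper bound for arbitrary sizes and shows that square sizes with a small loss are rare.

**Theorem 6.4.** *(i) For all $2\le m\le n$ and every power of two $Q$,*

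$$e_u(m,n)\le m+n-\min\Big\{[m]_Q,\ [n]_Q,\ \frac{m+n}{13Q}\Big\}.$$

*(ii) For every integer $N\ge2$ and every $K>0$, at most $13K^2$ integers $n$ with $N\le n<2N$ satisfy $e_u(n,n)\ge2n-K$. In particular, for every $\varepsilon>0$, all but at most $13\varepsilon^2N$ of these $N$ integers satisfy*

$$2n-2\sqrt{2n}\le e_s(n,n)\le e_u(n,n)<2n-\varepsilon\sqrt N.$$

*Proof.* For (i), assume $k<\min\{[m]_Q,[n]_Q\}$. By Proposition 5.4, we may apply Proposition 5.3 with $h_j=3Q$ for $j\le2k$ and $h_j=2k$ for $j>2k$. Using (8), we find

$$e\le6kQ+2k\max\{d-2k,0\}\le6kQ+\frac{d^2}4\le6kQ+\frac e2.$$

Thus $e\le12kQ$ and $m+n=e+k\le13kQ$, as required.

For (ii), note that $2n-e_u(n,n)$ is a positive integer. We may therefore assume that $K$ is a positive integer. We may also assume $N>13K$, since the claim is otherwise trivial. Choose a power of two $Q$ with

$$\frac N{13K}\le Q<\frac{2N}{13K}.$$

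For $n\ge N$ we have $2n/(13Q)>K$. By (i), the inequality $e_u(n,n)\ge2n-K$ then forces $[n]_Q\le K$. The integers in $[N,2N)$ are covered by $13K$ blocks of $Q$ consecutive integers, and each block contains at most $K$ integers with $[n]_Q\le K$. This proves the count. The last assertion follows by taking $K=\varepsilon\sqrt N$ and using Theorem 6.1. □

Our upper bounds use the symmetry $S\mapsto-S$ of the dual feasible set. We do not claim them for the more general model in [4], which also allows a smooth loss, a linear term and inequality constraints. For problem (1), two questions remain open. The first is whether $2n-e_u(n,n)$ has order $\sqrt n$ for every $n$. For sizes such as $n=2^t+1$, our argument gives only $2n-e_u(n,n)\ge1$. The second is the constant in front of $\sqrt n$, which for powers of two lies between $1$ and $2\sqrt2$.
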